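\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\fl}{fl}

\title{Feedback Integrators in Floating-Point Arithmetic:\\
Sharp Accuracy Limits and Gain-Induced Drift\\ under Euler Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback integrator keeps a numerical trajectory near an invariant set by adding a gradient term to the vector field. Bae and Chang proved that in exact arithmetic a small step size makes the deviation from this set small for all time, and they asked for a finite-precision analysis. We give one for Euler discretization with rounding to nearest and without compensated summation. No statistical hypothesis is made. We treat analytic systems with a constant-rank sum-of-squares Lyapunov function, in which no coordinate is constant along an orbit in the invariant set. Such a system has a finite type $m\ge2$, the largest order of a stationary point of a velocity component. Let $h$ be the step size and $u$ the machine precision, with $h$ and $u/h$ small. For constant gains $\alpha\ge1$ in the stable range, the deviation is bounded for all time by a constant times
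\[
\frac h\alpha+\frac{u/h}{\alpha+(h/u)^{1/m}} .
\]
Under a nondegeneracy condition at one point, no gain sequence bounded by $\alpha$ does better from the worst initial state, up to a constant factor and an additive $u$. The best accuracy at unit gain is then of order $u^{(m+1)/(2m+1)}$, which differs from both the classical worst-case value $u^{1/2}$ and the statistical value $u^{2/3}$. For the Kepler orbit tested by Bae and Chang it is $u^{3/5}$. For nondegenerate systems of type two and $h\le u^{3/5}$, we also prove that feedback turns round-off into a drift along the orbit: a constant gain below a small multiple of $h/u$ enlarges the trajectory error by at least the factor by which it reduces the deviation, up to constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $U\subset\R^n$ be open, let $f:U\to\R^n$ be analytic, and consider
\begin{equation}\label{eq:system}
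\dot x=f(x),\qquad x(0)=x_I .
\end{equation}
Constraints and first integrals confine the solution to a set $\Lambda$, which a numerical trajectory will in general leave. The feedback integrator of Chang, Jim\'enez and Perlmutter~\cite{CJP} takes a function $V\ge0$ with $V^{-1}(0)=\Lambda$ and a gain $\alpha>0$, and discretizes the surrogate system
\begin{equation}\label{eq:surrogate}
\dot x=Y(x):=f(x)-\alpha\nabla V(x).
\end{equation}
We use the sum-of-squares setting of Bae and Chang~\cite[Assumption~1 and Proposition~6]{BC}.

\begin{assumption}[Lyapunov function]\label{as:V}
The function $V:U\to[0,\infty)$ is analytic, and:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\nabla V\cdot f=0$ on $U$;
\item for some $\nu>0$, the set $\{V\le\nu\}$ is compact and has no critical point of $V$ outside $\Lambda$;
\item $V=\frac12|g|^2$ for a smooth map $g$ whose derivative has constant rank near $\Lambda$.
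\end{enumerate}
\end{assumption}

For Euler's method in exact arithmetic, the following guarantee is known.

\begin{theorem}[{\cite[Theorems 2 and 3]{BC}}]\label{thm:BC}
Under Assumption~\ref{as:V}, fix $\varepsilon\in(0,\nu)$ and let $L_\varepsilon$ be the maximum of $\|\nabla^2V\|$ on $\{V\le\varepsilon\}$. Let $\alpha>0$ be fixed, or let $\alpha=\beta/h$ with $\beta\in(0,2/L_\varepsilon)$ fixed. For all sufficiently small $h$, the map $x\mapsto x+hY(x)$ sends $\{V\le\varepsilon\}$ into itself.
\end{theorem}

In the experiments of~\cite{BC}, some benchmark methods lose accuracy at the smallest step sizes, whereas the feedback integrators do not. The authors leave a finite-precision theory as an open direction. This raises two questions. How small can $\varepsilon$ be made on a computer with a given gain? Does a small value of $V$ mean that round-off has been removed?

The classical theory of round-off offers two models~\cite{Henrici}. Let $u$ be the machine precision. If rounding errors are arbitrary perturbations of size $u$, Euler's method has error $h+u/h$, whose minimum is of order $u^{1/2}$; see~\cite{Barad} for a recent use of this balance. If they are independent and centered, as in~\cite{Brouwer,MT,KL}, the error is $h+uh^{-1/2}$, with minimum of order $u^{2/3}$. Rounding to nearest fits neither model. Huskey and Hartree~\cite{HH} found systematic rounding errors in an early machine integration and gave criteria for their occurrence. The idea that these errors stay correlated while the increment is nearly stationary goes back to them, and the bias for a constant integrand is analyzed in~\cite{ElArar}. We are not aware of a published two-sided estimate for nonlinear differential equations. There, each increment depends on all earlier rounding errors, and feedback multiplies this dependence by $\alpha$.

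We now fix the arithmetic. Let $u$ be a negative integer power of two, and let
\[
\F=\{0\}\cup\{\pm2^j(1+lu): j,l\in\Z,\ 0\le l<1/u\}.
\]
This is binary floating point without overflow or underflow. The intervals $\pm[2^j,2^{j+1}]$ are the \emph{binades}, and the spacing of $\F$ in them is $2^ju$. A real number is \emph{regular} if it is interior to a binade. The map $\fl$ rounds each coordinate to a nearest element of $\F$, with any rule for ties.

\begin{definition}\label{def:run}
Fix $K\ge0$. Let $\alpha\ge1$, and let $\alpha_k$ be gains with $|\alpha_k|\le\alpha$. A \emph{run} from $x_I\in\Lambda$ is a sequence with $x_0=\fl(x_I)$ and
\begin{equation}\label{eq:run}
x_{k+1}=\fl\bigl(x_k+hf(x_k)-h\alpha_k\nabla V(x_k)+\eta_k\bigr),\qquad|\eta_k|\le Kh\alpha u .
\end{equation}
It has \emph{constant gain} if $\alpha_k=\alpha$ for all $k$. With $d(x)=\operatorname{dist}(x,\Lambda)$, its \emph{deviation} is
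\[
D=u+\sup_{k\ge0}d(x_k),
\]
and $D=\infty$ if the run leaves $U$.
\end{definition}

The term $\eta_k$ accounts for evaluating $f$ and $\nabla V$ with error $O(u)$. It is otherwise arbitrary, in the lower bounds as well as the upper bounds.

For $p\in\Lambda$, let $\gamma_p$ be the solution of $\dot x=f(x)$ with $\gamma_p(0)=p$, and let $\gamma_{p,i}$ be its $i$th coordinate. Define
\[
m_i(p)=\inf\bigl\{j\ge1:\gamma_{p,i}^{(j+1)}(0)\ne0\bigr\},\qquad m=\sup_{p\in\Lambda}\max_i m_i(p).
\]
We call $m$ the \emph{type} of the system. At a maximum point of $f_i|_\Lambda$ we have $m_i\ge2$, so $m\ge2$. Type two means that the components of $\ddot\gamma_p$ have only simple zeros.

\begin{assumption}[Stationary points]\label{as:type}\leavevmode
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item No coordinate is constant along an orbit in $\Lambda$.
\item After relabeling the coordinates, there is $p^*\in\Lambda$ with regular coordinates such that $m_1(p^*)=m>m_j(p^*)$ for all $j\ne1$, and the first basis vector $\mathbf e_1$ is not in $T_{p^*}\Lambda$.
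\end{enumerate}
\end{assumption}

Condition (B1) is equivalent to $m<\infty$. Indeed, $m_i(p)=\infty$ makes the bounded analytic function $\gamma_{p,i}$ affine, hence constant, and $m_i$ is upper semicontinuous on the compact set $\Lambda$. Condition (B2) is needed only for lower bounds. It keeps the largest rounding error from being tangent to $\Lambda$ or cancelled by another coordinate.

Throughout, we write
\begin{equation}\label{eq:law}
\omega=\frac uh,\qquad\tau=\omega^{1/m},\qquad
\cE=\frac h\alpha+\frac{\omega}{\alpha+1/\tau},\qquad L=\max_\Lambda\|\nabla^2V\| .
\end{equation}
Under the two assumptions, and for small $h+\omega$, we answer the first question up to constant factors. Theorem~\ref{thm:upper} gives $D\le C\cE$ for constant gains with $h\alpha$ bounded away from $2/L$ from below. Theorem~\ref{thm:lower} gives $D\ge c\cE$ from a suitable initial state for every gain sequence bounded by $\alpha$. Thus the gain has no effect on the order of the round-off term until it exceeds $(h/u)^{1/m}$.

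The answer to the second question is negative. Suppose $m=2$, $f_1(p^*)\ne0$ and $h\le u^{3/5}$. For a solution passing through $p^*$, Theorem~\ref{thm:drift} shows that the trajectory error has order $\omega^{3/2}$ at unit gain, but is at least $c\alpha\omega^2$ for constant gains up to a small multiple of $1/\omega$. Section~\ref{sec:examples} verifies all these hypotheses for the Kepler orbit of~\cite{BC}.

\begin{remark}
Some restriction on $\omega$ is necessary. If $\omega$ is large, the increments can be rounded away, and the run then stays near $\Lambda$ by not moving. Also, \eqref{eq:run} adds the increment to the state in one operation. Compensated summation is a different algorithm, to which our lower bounds do not apply.
\end{remark}

\section{Main Results}\label{sec:main}
Assumption~\ref{as:V} is in force throughout. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the system, on $K$ and on quantities declared fixed. They never depend on $h$, $u$, $\alpha$ or the run.

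By~\cite[Proposition~6]{BC}, $\Lambda$ is a compact submanifold, and for $p\in\Lambda$ the matrix $\nabla^2V(p)$ is positive semidefinite with kernel $T_p\Lambda$. Moreover, on a small sublevel set $\mathcal N$ of $V$,
\begin{equation}\label{eq:MB}
d(x)\asymp|g(x)|\asymp|\nabla V(x)| .
\end{equation}
Differentiating (A1) gives
\begin{equation}\label{eq:Hf}
\nabla^2V\,f=-Df^\top\nabla V .
\end{equation}

\subsection{Accumulation of Rounding Errors in One Coordinate}
Put $\psi_+(y)=\lfloor y+\frac12\rfloor-y$ and $\psi_-(y)=\lceil y-\frac12\rceil-y$, and let $\psi$ denote either function. We use three classical estimates for real phases.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item If $\phi$ is smooth, $j\ge2$ and $|\phi^{(j)}|\ge\lambda>0$ on an interval $J$, then $|\int_Je^{\mathrm i\phi}|\le C_j\lambda^{-1/j}$ (van der Corput; \cite[Chapter~VIII, Proposition~2]{Stein}).
\item If $0<\lambda\le|\phi''|\le B\lambda$ on $[0,N]$, then $|\sum_{k<N}e^{2\pi\mathrm i\phi(k)}|\le C(BN\lambda^{1/2}+\lambda^{-1/2})$ (van der Corput; \cite[Theorem~2.2]{GK}).
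\item For every integer $r_0\ge1$,
$|\sum_{k<N}\psi(\phi_k)|\le C\bigl(N/r_0+\sum_{r=1}^{r_0}r^{-1}|\sum_{k<N}e^{2\pi\mathrm ir\phi_k}|\bigr)$
(Erd\H{o}s--Tur\'an and Koksma; \cite[Chapter~2, Theorems~2.5 and~5.1]{KN}).
\end{enumerate}
The first lemma is a standard consequence of these.

\begin{lemma}\label{lem:saw}
Fix $\kappa>0$ and an integer $l\ge1$. Let $\xi$ be a coordinate of a solution in $\Lambda$, let $s=Nh\le1$, $q>0$ and $b\in\R$, and put
$\Sigma=q\sum_{k<N}\psi\bigl((h\dot\xi(kh)+b)/q\bigr)$.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_{j=1}^l|\xi^{(j+1)}|\ge\kappa$ on $[0,s]$, then $|\Sigma|\le C\bigl(q+hs+(q/h)^{1+1/l}\bigr)$.
\item If $|\xi^{(3)}|\ge\kappa$ on $[0,s]$, then $|\Sigma|\le C\bigl(q^{2/3}+(q/h)^{3/2}\bigr)$.
\end{enumerate}
In both cases, $[0,s]$ splits into at most $C$ intervals on which $\dot\xi$ is strictly monotone.
\end{lemma}
\begin{proof}
(a) Each derivative of $\xi$ is bounded uniformly over solutions in $\Lambda$. Hence $[0,s]$ splits into at most $C$ intervals, on each of which $|\xi^{(j+1)}|\ge\kappa/(2l)$ for one $j\le l$. By Rolle's theorem, $\ddot\xi$ has at most $l-1$ zeros in each. This proves the last assertion, also in case (b) by taking $l=2$.

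It follows that $F(t)=\psi((h\dot\xi(t)+b)/q)$ has total variation at most $C(1+hs/q)$, so
\[
\Bigl|\Sigma-\frac qh\int_0^sF\Bigr|\le C(q+hs).
\]
It remains to show $|\int_0^sF|\le C(q/h)^{1/l}$, and we may assume $q\le h$. Insert the boundedly convergent series $\psi(y)=\sum_{r\ge1}(-1)^r\sin(2\pi ry)/(\pi r)$. On each of the intervals above, use (E1) if $j\ge2$ and integrate by parts if $j=1$. The $r$th term contributes at most $Cr^{-1}(rh/q)^{-1/l}$, and these bounds are summable.

(b) Put $\lambda=h^3/q$. If $\lambda\le1$, then (E2) and (E3) with $r_0=\lfloor\lambda^{-1/3}\rfloor$ give
\[
|\Sigma|/q\le C\bigl(N/r_0+N(r_0\lambda)^{1/2}+\lambda^{-1/2}\bigr)\le C\bigl(N\lambda^{1/3}+\lambda^{-1/2}\bigr).
\]
The final bound is trivial if $\lambda>1$. Now use $N\le1/h$.
\end{proof}

The computed increments are not samples of a smooth function, and $\psi$ is discontinuous. The next lemma handles both difficulties by the monotonicity of rounding.

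\begin{lemma}\label{lem:compare}
In the setting of Lemma~\ref{lem:saw}, put $a_k=h\dot\xi(kh)+b$. Let $z_0,\dots,z_N\in\F$ be bounded by a fixed constant and satisfy $z_{k+1}=\fl(z_k+a_k+\delta_k)$ with $|\delta_k|\le\delta$. Then
\[
\Bigl|z_N-z_0-\sum_{k<N}a_k\Bigr|\le CN\delta+
\begin{cases}C(u+hs+\omega^{1+1/l})&\text{in case (a)},\\ C(u^{2/3}+\omega^{3/2})&\text{in case (b)}.\end{cases}
\]
\end{lemma}
\begin{proof}
The indices split into at most $C$ intervals, on each of which $a_k>\delta$, or $a_k<-\delta$, or $|a_k|\le\delta$. In the third case, $z_k$ is itself a candidate for the rounded value. So $|z_{k+1}-z_k|\le2|a_k+\delta_k|$, and $|z_{k+1}-z_k-a_k|\le5\delta$.

By symmetry it remains to treat an interval with $a_k>\delta$, on which $z_k$ is nondecreasing. Take the binades closed on the left and open on the right. Suppose $z_k$ and $z_{k+1}$ lie in the same binade, of spacing $q$. Then $z_k+a_k+\delta_k$ lies in it too, and $z_{k+1}-z_k$ is a multiple of $q$ nearest to $a_k+\delta_k$. Therefore
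\[
-\delta+q\psi_-\Bigl(\frac{a_k-\delta}q\Bigr)\le z_{k+1}-z_k-a_k\le\delta+q\psi_+\Bigl(\frac{a_k+\delta}q\Bigr).
\]
The steps inside one binade are consecutive, so Lemma~\ref{lem:saw}, with $b\pm\delta$ in place of $b$, bounds the sums of both sides. Add these bounds over the binades. The terms $hs$ add up over disjoint time intervals. The other terms form geometric series, because $q=2^ju\le Cu$ and each $j$ occurs at most twice.

Each remaining step lands at $0$ or in a new binade, and it satisfies $|z_{k+1}-z_k-a_k|\le\delta+u|z_{k+1}|$. The terms $u|z_{k+1}|$ again have a geometric bound, with sum $O(u)$.
\end{proof}

Near a stationary point of $\dot\xi$, the rounding errors keep one sign for a time of order $\tau$.

\begin{lemma}\label{lem:coherent}
Fix $p\in\Lambda$ with $p_1$ regular and $m_1(p)=m<\infty$, and let $\xi=\gamma_{p,1}$. There is $\kappa>0$ with the following property. Let $\omega\le\kappa$ and $h\le\kappa\omega$, and let $t_k=t_0+kh$ with $t_0\in[0,2h]$. If $z_k\in\F$ satisfy $z_{k+1}=\fl(z_k+h\dot\xi(t_k)+\delta_k)$ with $|\delta_k|\le\kappa u$ for $kh\le\tau$, then
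\[
\max_{kh\le2\tau}|z_k-\xi(t_k)|\ge\kappa\,\omega\tau .
\]
\end{lemma}
\begin{proof}
We may assume that the maximum is at most $\omega\tau$. For small $\kappa$, these $z_k$ are then interior to the binade of $p_1$, whose spacing $q$ is a fixed multiple of $u$. Since $h\tau^m=u$, Taylor's formula gives
\[
h\dot\xi(\tau y)/q=\phi_0+ay^m+O(\tau),\qquad 0\le y\le1,
\]
where $\phi_0=h\dot\xi(0)/q$ and $a\ne0$ is fixed. The image of $[\frac12,1]$ under $y\mapsto\phi_0+ay^m$ has length at least $|a|/2$. It therefore contains a point at distance at least $\min\{|a|,1\}/4$ from $\frac12\Z$. Hence there are $c_0>0$, independent of $\phi_0$, and an interval $I\subset[\frac12,1]$ of length $c_0$ whose image has distance at least $2c_0$ from $\frac12\Z$.

For small $\kappa$ and $t_k\in\tau I$, the numbers $\psi((h\dot\xi(t_k)+\delta_k)/q)$ thus have one sign and modulus at least $c_0$. The increment of $z_k-\xi(t_k)$ is $q$ times this number plus $\delta_k+O(h^2)$, and $h^2\le\kappa u$. So these increments have one sign and modulus at least $c_0q/2$. There are at least $c_0\tau/(2h)$ of them, and their sum has modulus at least $c\,\omega\tau$, with $c$ independent of $\kappa$.
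\end{proof}

\subsection{Preservation of First Integrals under Constant Gain}
We begin with a routine contraction estimate that treats round-off as an arbitrary perturbation. It also covers the \emph{stepwise rule} of~\cite{BC}, namely $h\alpha_k=1/(c_s\max\{\|\nabla^2V(x_k)\|,H_{\min}\})$ with fixed $c_s>1$ and $H_{\min}>0$. For that rule we take $\alpha=1/(c_sH_{\min}h)$.

\begin{lemma}\label{lem:worst}
Fix $\beta\in(0,2/L)$, and let $h+\omega$ be sufficiently small. Every run with constant gain $1\le\alpha\le\beta/h$, or with the stepwise rule, satisfies $D\le C(h+\omega)/\alpha$.
\end{lemma}
\begin{proof}
Let $b=h\alpha_k$ and $x'=x_k-b\nabla V(x_k)$. If $x_k$ is close enough to $\Lambda$, then $b\asymp h\alpha$, and $b\|\nabla^2V\|$ is at most a fixed number less than $2$ on the segment $[x_k,x']$. Taylor's formula and~\eqref{eq:MB} give $|g(x')|\le(1-cb)|g(x_k)|$.

The time-$h$ flow of $f$ preserves $|g|$, and it maps $x'$ to a point within $C(h^2+hb|g(x_k)|+u)$ of $x_{k+1}$. For small $h$ it follows that
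\[
|g(x_{k+1})|\le(1-ch\alpha)|g(x_k)|+C(h^2+u).
\]
Since $|g(x_0)|\le Cu\le C\omega/\alpha$, induction gives $|g(x_k)|\le C(h+\omega)/\alpha$ and keeps the run close to $\Lambda$.
\end{proof}

To use cancellation, define the \emph{defect} of a run with constant gain by
\[
\rho_k=x_{k+1}-x_k-hY(x_k).
\]
In the setting of Lemma~\ref{lem:worst} with $h\le\omega$, we have
\begin{equation}\label{eq:crude}
|\rho_k|\le Cu,\qquad\alpha|\nabla V(x_k)|\le C\omega .
\end{equation}

\begin{lemma}\label{lem:block}
In the setting of Lemma~\ref{lem:worst}, let the gain be constant and $h\le\omega$. Take consecutive iterates, renumbered $x_0,\dots,x_N$, with $\theta:=\alpha Nh\le1$. Put $S=\max_{k\le N}|\sum_{j<k}\rho_j|$, and let $y$ solve~\eqref{eq:surrogate} with $y(0)=x_0$. Then, for a constant $\mu>0$,
\begin{align}
\max_{k\le N}|x_k-y(kh)|&\le C(S+h/\alpha+u),\label{eq:shadow}\\
|g(x_N)|&\le e^{-\mu\theta}|g(x_0)|+C(S+h/\alpha+u).\label{eq:contract}
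\end{align}
\end{lemma}
\begin{proof}
Along $y$ we have $\dot V=-\alpha|\nabla V|^2\le-2\mu\alpha V$, so $|g(y(t))|\le e^{-\mu\alpha t}|g(x_0)|$. By~\eqref{eq:MB}, \eqref{eq:Hf} and~\eqref{eq:crude},
\[
\ddot y=Df\,Y+\alpha Df^\top\nabla V+\alpha^2\nabla^2V\,\nabla V=O(1+\alpha\omega).
\]
The local errors of Euler's method along $y$ therefore sum to at most $CNh^2(1+\alpha\omega)\le C(h/\alpha+u)$. Since $Y$ is $C\alpha$-Lipschitz on $\mathcal N$, the discrete Gronwall inequality gives~\eqref{eq:shadow}. Then~\eqref{eq:contract} follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:V} and (B1) hold, and fix $\beta\in(0,2/L)$. There are $C,\varepsilon_0>0$ such that, if $h+\omega\le\varepsilon_0$, every run with constant gain $1\le\alpha\le\beta/h$ satisfies $D\le C\cE$.
\end{theorem}
\begin{proof}
If $h\ge\omega$ or $\alpha\ge1/\tau$, this is Lemma~\ref{lem:worst}. Assume $h\le\omega$ and $\alpha\le1/\tau$. Then $h\alpha\le\omega^{1/2}$, $u\le\omega\tau$, and $\cE\asymp R:=h/\alpha+\omega\tau$.

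Take a block as in Lemma~\ref{lem:block}, and put $d_0=d(x_0)$. Let $\gamma$ be the solution in $\Lambda$ starting at a point nearest to $x_0$, and let $\zeta=y-\gamma$. Both $y$ and $\gamma$ solve~\eqref{eq:surrogate}. Hence, on $[0,Nh]$, we have $|\zeta|\le Cd_0$, $|\dot\zeta|\le C\alpha d_0$ and
\[
|\ddot\zeta|=\bigl|DY(y)\dot\zeta+(DY(y)-DY(\gamma))\dot\gamma\bigr|\le C\alpha^2d_0 .
\]
Together with~\eqref{eq:shadow}, this yields
\[
hY(x_k)+\eta_k=h\dot\gamma(kh)+h\dot\zeta(0)+\delta_k,\qquad|\delta_k|\le Ch\alpha(\theta d_0+S+R).
\]
Apply Lemma~\ref{lem:compare}(a) to every coordinate and every initial part of the block, with $l=m$ and with $b$ the corresponding coordinate of $h\dot\zeta(0)$. By compactness, one value of $\kappa$ serves for all solutions in $\Lambda$. We obtain
\[
S\le C\theta(\theta d_0+S+R)+CR .
\]
For $\theta$ below a fixed constant, this gives
\begin{equation}\label{eq:S}
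S\le C(\theta^2d_0+R),
\end{equation}
and~\eqref{eq:contract} becomes $|g(x_N)|\le(e^{-\mu\theta}+C\theta^2)|g(x_0)|+CR$.

Fix $\theta_0$ so small that the factor in parentheses is at most $1-\mu\theta/2$ for $\theta\le\theta_0$. Since $h\alpha$ is small, we can choose $N$ with $\theta\in[\theta_0/2,\theta_0]$. Induction over consecutive blocks gives $|g(x_k)|\le CR$ at their endpoints. The same inequality for shorter blocks covers the other indices.
\end{proof}

\subsection{A Lower Bound for Arbitrary Gain Selection}
The gains may now be chosen in any way, even with knowledge of the rounding errors. Say that a run \emph{tracks $p$ for time $s$ within $\Delta$}, where $\Delta\ge u$, if after discarding some initial iterates and renumbering there is $t_0\in[0,2h]$ with
\[
|x_0-\gamma_p(t_0)|\le\Delta,\qquad d(x_k)\le\Delta\quad\text{for }kh\le s .
\]

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:type}, there are $p^\circ\in\Lambda$ and $\epsilon>0$ such that the following hold for all sufficiently small $h+\omega$ and all $\alpha\ge1$.
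\begin{enumerate}[label=(\roman*)]
\item If $\omega^{3/2}\le\epsilon h$ and a run tracks $p^\circ$ for time $1$ within $\Delta$, then $\Delta\ge\epsilon h/\alpha$.
\item If $h\le\epsilon\omega$ and a run tracks $p^*$ for time $2\tau$ within $\Delta$, then $\Delta\ge\epsilon\omega/(\alpha+1/\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements weaken as $\epsilon$ decreases, so we may find $\epsilon$ separately for each. We argue by contradiction; in particular, $\Delta$ is small. Constants below do not depend on $\epsilon$, and $h+\omega$ is taken small after $\epsilon$ is chosen.

For the tracked point $p$, put $\gamma=\gamma_p$, $t_k=t_0+kh$ and $w_k=x_k-\gamma(t_k)$. Then
\begin{equation}\label{eq:perturbed}
x_{k+1}=\fl\bigl(x_k+h\dot\gamma(t_k)+\delta_k\bigr),\qquad|\delta_k|\le Ch(|w_k|+\alpha\Delta).
\end{equation}
A fixed vector $\mathbf n\perp T_p\Lambda$ lies in the range of $\nabla^2V(p)$. Expanding $\nabla V(x_k)-\nabla V(\gamma(t_k))$, and using $\nabla V(\gamma(t_k))=0$, we get for small $w_k$
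\begin{equation}\label{eq:normal}
|\mathbf n\cdot w_k|\le C\bigl(\Delta+(t_k+|w_k|)|w_k|\bigr).
\end{equation}

(i) Let $p'$ be a point of $\Lambda$ farthest from the origin. Then $p'\perp T_{p'}\Lambda$ and $p'\cdot\ddot\gamma_{p'}(0)\le-|f(p')|^2$, which is negative by (B1). Also by (B1), no coordinate of $\gamma_{p'}^{(3)}$ vanishes identically. Moving slightly along the orbit, we find $p^\circ$ for which $\ddot\gamma(0)\notin T_{p^\circ}\Lambda$ and all coordinates of $\gamma^{(3)}(0)$ are nonzero. Fix $\mathbf n\perp T_{p^\circ}\Lambda$ with $\mathbf n\cdot\ddot\gamma(0)\ne0$.

Write $\epsilon=s^2$, and suppose $\alpha\Delta<s^2h$. Let $N=\lfloor s/h\rfloor$ and $W=\max_{k\le N}|w_k|$. The condition $\omega^{3/2}\le h$ says that $h\ge u^{3/5}$, so $u^{2/3}\le u^{1/15}h\le s^2h$. Lemma~\ref{lem:compare}(b), applied to~\eqref{eq:perturbed}, gives for $k\le N$
\[
w_k=h\sum_{j<k}\dot\gamma(t_j)-\gamma(t_k)+\gamma(t_0)+O(sW+s^2h)
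=-\frac{kh^2}2\ddot\gamma(0)+O(sW+s^2h).
\]
For small $s$ we get $W\le Csh$, and then $|\mathbf n\cdot w_N|\ge csh-Cs^2h$. But~\eqref{eq:normal} gives $|\mathbf n\cdot w_N|\le Cs^2h$. This is a contradiction for small $s$.

(ii) Suppose the conclusion fails, so that $\alpha\Delta\le\epsilon\omega$ and $\Delta\le\epsilon\omega\tau$. For $kh\le2\tau$, we have $|w_{k+1}|\le(1+Ch)|w_k|+Cu$, and hence $|w_k|\le C\omega\tau$. Thus $|\delta_k|\le C(\tau+\epsilon)u\le C\epsilon u$.

For $j\ne1$, Lemma~\ref{lem:compare}(a) applies with $l=m-1$ and gives
\[
|w_{k,j}|\le C\bigl(\Delta+\epsilon\omega\tau+u+h\tau+\omega^{1+1/(m-1)}\bigr)\le C\epsilon\omega\tau .
\]
For small $\epsilon$, Lemma~\ref{lem:coherent} gives an index $k$ with $|w_{k,1}|\ge\kappa\omega\tau$. By (B2), we can fix $\mathbf n\perp T_{p^*}\Lambda$ with $\mathbf n\cdot\mathbf e_1=1$. Then $|\mathbf n\cdot w_k|\ge(\kappa-C\epsilon)\omega\tau$, whereas~\eqref{eq:normal} gives $|\mathbf n\cdot w_k|\le C\epsilon\omega\tau$. This is a contradiction for small $\epsilon$.
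\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:V} and~\ref{as:type}, there are $c,\varepsilon_0>0$ with the following property. For all $h,u,\alpha$ with $h+\omega\le\varepsilon_0$ and $\alpha\ge1$, there is $x_I\in\{p^\circ,p^*\}$ such that every run from $x_I$, with any gains $|\alpha_k|\le\alpha$, satisfies $D\ge c\cE$. If $\Lambda$ is a single periodic orbit, the bound holds for every $x_I\in\Lambda$.
\end{theorem}
\begin{proof}
A run from $p$ tracks $p$ for all time within $CD$. Let $\cE_1$ and $\cE_2$ be the two terms of $\cE$, and note that $\omega\tau/(2\alpha)\le\cE_2\le\omega/\alpha$.

If the step size condition in Lemma~\ref{lem:local}(i) fails, then $h<\omega^{3/2}/\epsilon\le\omega\tau/\epsilon$. So $\cE_1\le C\cE_2$, and part (ii) applies because $\omega$ is small. If the condition in (ii) fails, then $\cE_2\le C\cE_1$ and part (i) applies. If both hold, use the part that bounds the larger term.

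Now let $\Lambda$ be a periodic orbit, and let $p\in\{p^\circ,p^*\}$. We may assume $D\le\cE$, so that $\alpha D\le h+\omega$. Near $\Lambda$, write the point of $\Lambda$ nearest to $x$ as $\gamma_p(\vartheta(x))$, where $\vartheta$ is smooth and defined modulo the period. Since $\nabla\vartheta\cdot f=1$ on $\Lambda$, each step advances $\vartheta$ by $h(1+O(h+\omega))\in[h/2,2h]$. Hence some iterate has $\vartheta\in[0,2h]$, and the run tracks $p$ within $D$, whatever its initial state.
\end{proof}

\begin{corollary}\label{cor:floor}
Under Assumptions~\ref{as:V} and~\ref{as:type}, fix $\beta\in(0,2/L)$ and a sufficiently small $\varepsilon_0$. Let $D^*$ be the supremum of $D$ over all runs with constant gain $\alpha$. Then $D^*\asymp\cE$ for $h+\omega\le\varepsilon_0$ and $1\le\alpha\le\beta/h$. In particular:
\begin{enumerate}[label=(\roman*)]
\item For $\alpha=1$ and small $u$, the infimum of $D^*$ over these step sizes has order $u^{(m+1)/(2m+1)}$. This order is reached at $h\asymp u^{(m+1)/(2m+1)}$.
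\item For $\alpha=\beta/h$, we have $D^*\asymp h^2+u$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In (i), $\cE\asymp h+(u/h)^{1+1/m}$, and the two terms are equal at the stated $h$. In (ii), $ch^2\le\cE\le C(h^2+u)$, and $D\ge u$ by definition.
\end{proof}

\subsection{Trajectory Error Induced by the Gain}
The defects cancel because each increment sweeps through the rounding cells at an almost steady rate. Feedback makes this rate depend on the defect itself. The increment then spends more time where the defect has one sign than where it has the other. The resulting bias has a component along the orbit, which the feedback cannot correct.

\begin{theorem}\label{thm:drift}
Suppose Assumptions~\ref{as:V} and~\ref{as:type} hold with $m=2$ and $f_1(p^*)\ne0$. Fix $x_I\in\Lambda$ and $T>0$ such that $\gamma_{x_I}$ passes through $p^*$ at a time in $[0,T)$. For a run from $x_I$ with constant gain $\alpha$, put
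\[
E=\max_{kh\le T}|x_k-\gamma_{x_I}(kh)| .
\]
There are $c,C,\varepsilon_0>0$ such that, if $h\le u^{3/5}$ and $1\le\alpha\le\varepsilon_0/\omega$, then
\begin{equation}\label{eq:drift}
E\ge c\bigl(\omega^{3/2}+\alpha\omega^2\bigr).
\end{equation}
If moreover $\alpha=1$, then $E\le C\omega^{3/2}$.
\end{theorem}

In this range $\cE\asymp\omega^{3/2}/(1+\alpha\omega^{1/2})$, so~\eqref{eq:drift} reads $E\,\cE\ge c\,\omega^3$. At $\alpha=\varepsilon_0/\omega$, the trajectory error is at least of order $u/h$, as if the rounding errors did not cancel at all.

\begin{proof}
The condition $h\le u^{3/5}$ is equivalent to $h\le\omega^{3/2}$. Thus $h\alpha$ is small and~\eqref{eq:crude} holds. If $\alpha=1$, then~\eqref{eq:S} and Theorem~\ref{thm:upper} bound all partial sums of the $\rho_k$ on $[0,T]$ by $C\omega^{3/2}$. The discrete Gronwall inequality gives $E\le C\omega^{3/2}$.

For~\eqref{eq:drift}, let $s>0$ be a small constant, to be fixed by the argument below, and take $\varepsilon_0\le s^2$ small. If $\alpha\le\omega^{-1/2}/s$, note that the run tracks $p^*$ for time $2\tau$ within $u+E$. Lemma~\ref{lem:local}(ii) gives $u+E\ge\epsilon s\omega^{3/2}/2$, and~\eqref{eq:drift} follows because $u\le\omega^{5/2}$.

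Assume now that $\alpha\ge\omega^{-1/2}/s$, and put $Q=\alpha\omega^2$ and $\sigma=h/\omega$. Then
\begin{equation}\label{eq:small}
\alpha\omega\le s^2,\qquad\sigma\le\omega^{1/2}\le s^3,\qquad1/\alpha\le s^4,\qquad h\le\omega^{3/2}\le Q .
\end{equation}
It suffices to prove $E\ge cQ$, and we may assume $E\le Q$. In the rest of the proof, constants do not depend on $s$. We repeatedly use Abel summation: $|\sum a_kb_k|$ is at most the largest modulus of a partial sum of the $b_k$, times the sum of $\sup|a_k|$ and the total variation of $(a_k)$.

Let $\gamma=\gamma_{p^*}$, and shift time so that $x_k$ approximates $\gamma(t_k)$. Put
\[
\cI=\{k:s\le t_k\le3s\},\qquad\cI'=\{k:2s\le t_k\le3s\},\qquad H=\nabla^2V(p^*).
\]
On $[s,3s]$ we have $|\ddot\gamma_j|\asymp a_j$, where $a_1=s$ and $a_j=1$ for $j\ne1$. For $k\in\cI$, both $x_k$ and $x_{k+1}$ are within $Cs$ of $p^*$. Their $j$th coordinates are therefore interior to the binade of $p_j^*$, of spacing $q_j\asymp u$.

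\smallskip
\emph{Step 1: motion of the increment.} We have $x_{k+1}-x_k=hf(x_k)-h\alpha\nabla V(x_k)+\rho_k$, as well as $hE\le u$ and $h^2=\sigma u$. Taylor's formula, \eqref{eq:Hf} and~\eqref{eq:crude} give
\begin{align*}
f(x_{k+1})-f(x_k)&=h\ddot\gamma(t_k)+O(u),\\
\nabla V(x_{k+1})-\nabla V(x_k)&=H\rho_k+O\bigl(su+h\alpha|\nabla V(x_k)|\bigr).
\end{align*}
Put $G_k=\alpha|\nabla V(x_k)|/\omega$, so that $G_k\le C$. Then, for $k\in\cI$,
\begin{equation}\label{eq:Z}
Z_k:=\frac{Y(x_{k+1})-Y(x_k)}h=\ddot\gamma(t_k)-\frac\alpha hH\rho_k+O\bigl(\alpha\omega(s+G_k)\bigr).
\end{equation}
In particular $Z_k=\ddot\gamma(t_k)+O(\alpha\omega)$. By~\eqref{eq:small}, the phase $\phi_{k,j}=hY_j(x_k)/q_j$ is monotone in $k$, and its steps $h^2Z_{k,j}/q_j$ have modulus $\asymp a_j\sigma$.

We have $\rho_{k,j}=q_j\psi(\phi_{k,j})$ unless $\phi_{k,j}$ is within $|\eta_k|/q_j\le Cs^2\sigma$ of $\Z+\frac12$. Each point of $\Z+\frac12$ accounts for at most one such exceptional index.

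\smallskip
\emph{Step 2: first-order cancellation.} Let $\cJ\subset\cI$ be an interval of $M$ indices. On it, the $j$th phase covers a range of length $\Theta\le CMa_j\sigma$. The sum $\sum_{\cJ}\psi(\phi_{k,j})(\phi_{k+1,j}-\phi_{k,j})$ is a Riemann sum of mesh $O(\sigma)$ for an integral of $\psi$. That integral is $O(1)$, and the error of the Riemann sum is $O(\sigma(1+\Theta))$. Replacing $\psi(\phi_{k,j})$ by $\rho_{k,j}/q_j$ changes the sum by the same order. Multiplying by $q_j^2/h^2$, we obtain
\begin{equation}\label{eq:riemann}
\Bigl|\sum_{\cJ}\rho_{k,j}Z_{k,j}\Bigr|\le C(\omega^2+a_jMh^2).
\end{equation}
Replacing $Z_{k,j}$ by $\ddot\gamma_j(t_k)$ costs $O(Mu\alpha\omega)=O(MhQ)$. The function $1/\ddot\gamma_j$ has supremum and variation $O(1/a_j)$ on $[s,3s]$. Abel summation therefore gives
\begin{equation}\label{eq:first}
\Bigl|\sum_{\cJ}\rho_{k,j}\Bigr|\le C(\omega^2+MhQ)/a_j .
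\end{equation}

\smallskip
\emph{Step 3: $G_k\le Cs$ on $\cI'$.} On a block in $\cI$ with $\alpha Nh\le1$, \eqref{eq:first} gives $S\le C\omega^2/s$. By~\eqref{eq:small},
\[
\frac\alpha\omega\,(S+h/\alpha+u)\le C(\alpha\omega/s+\sigma+\sigma\alpha\omega)\le Cs .
\]
Iterate~\eqref{eq:contract} over blocks with $\alpha Nh\in[\frac12,1]$, starting at the first index of $\cI$ and ending with one shorter block. For $k\in\cI'$ this gives $G_k\le Ce^{-c\alpha s}+Cs\le Cs$.

\smallskip
\emph{Step 4: the bias.} Now let $M=|\cI'|\asymp s/h$. By~\eqref{eq:Z}, \eqref{eq:riemann}, Step~3 and $\omega^2\le s^4Q$,
\begin{equation}\label{eq:energy}
\sum_{\cI'}\rho_{k,1}\ddot\gamma_1(t_k)=\frac\alpha h\sum_{j=1}^nH_{1j}\sum_{\cI'}\rho_{k,1}\rho_{k,j}+O(s^2Q).
\end{equation}
Cut $\cI'$ into maximal intervals on which $\lfloor\phi_{k,1}+\frac12\rfloor$ is constant. Their number is $\asymp Ms\sigma\asymp s^2/\omega$, which is large. Each has at most $C/(s\sigma)$ indices. Each, except possibly the first and last, has at least $c/(s\sigma)$ indices with $\frac18\le|\psi(\phi_{k,1})|\le\frac38$. Hence
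\[
\sum_{\cI'}\rho_{k,1}^2\ge cMu^2 .
\]
On each of these intervals, $\rho_{k,1}$ is monotone apart from at most two exceptional indices, so its supremum and variation are $O(u)$. For $j\ne1$, the partial sums of $\rho_{k,j}$ on such an interval are $O(\omega^2)$ by~\eqref{eq:first}, because $hQ/(s\sigma)=\alpha\omega^3/s\le\omega^2$. Abel summation on each interval gives
\[
\Bigl|\sum_{\cI'}\rho_{k,1}\rho_{k,j}\Bigr|\le CMs\sigma\,u\omega^2=CsMu^2,\qquad j\ne1 .
\]
Finally, $H_{11}>0$, since $H$ is positive semidefinite and $\mathbf e_1\notin\ker H$. As $\alpha Mu^2/h\asymp sQ$, the right-hand side of~\eqref{eq:energy} is at least $csQ$ for small $s$.

\smallskip
\emph{Step 5: displacement along the orbit.} Since $\dot\gamma_1(0)\ne0$, the function $\ddot\gamma_1/\dot\gamma_1$ has supremum and variation $O(s)$ on $[2s,3s]$. By Step~4 and Abel summation, some interval $\cJ\subset\cI'$ satisfies $|\sum_\cJ\rho_{k,1}\dot\gamma_1(t_k)|\ge cQ$. For $j\ne1$, \eqref{eq:first} gives $|\sum_\cJ\rho_{k,j}\dot\gamma_j(t_k)|\le CsQ$. Thus, for small $s$,
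\[
\Bigl|\sum_\cJ\dot\gamma(t_k)\cdot\rho_k\Bigr|\ge cQ .
\]
Put $w_k=x_k-\gamma(t_k)$. By (A1), $\dot\gamma(t_k)\cdot\nabla V(x_k)=O(E|\nabla V(x_k)|)$. With~\eqref{eq:crude}, this gives
\[
\dot\gamma(t_{k+1})\cdot w_{k+1}-\dot\gamma(t_k)\cdot w_k=\dot\gamma(t_k)\cdot\rho_k+O(hE+h^2).
\]
Summing over $\cJ$, we get $cQ\le C(E+sh)\le CE+CsQ$. Fixing $s$ small enough proves $E\ge cQ$.
\end{proof}

\section{Examples}\label{sec:examples}
The examples below are verified analytically. We report no numerical experiments.

\subsection{The Kepler Problem}
Consider $\dot x=v$, $\dot v=-x/|x|^3$ in the orbital plane, with the initial data $x=(1,0)$, $v=(0,\sqrt{1.8})$ used in~\cite{BC}. Let $J$ be the angular momentum and $A$ the Laplace--Runge--Lenz vector, with initial values $J_0$ and $A_0$. For $k_1,k_2>0$, take
\[
V=\frac{k_1}2(J-J_0)^2+\frac{k_2}2|A-A_0|^2 .
\]
The quantities $J$, $A$ and the polar angle $\vartheta$ are coordinates on $\{J\ne0\}$, so Assumption~\ref{as:V} holds. The set $\Lambda$ is the periodic orbit
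\[
x=\frac{1.8\,(\cos\vartheta,\sin\vartheta)}{1+e\cos\vartheta},\qquad
v=\frac{(-\sin\vartheta,\ e+\cos\vartheta)}{\sqrt{1.8}},\qquad e=0.8 .
\]
Up to nonvanishing factors, $\ddot x_1$, $\ddot x_2$, $\ddot v_1$ and $\ddot v_2$ equal
\[
\cos\vartheta,\qquad\sin\vartheta,\qquad\sin\vartheta\,(1+3e\cos\vartheta),\qquad3e\cos^2\vartheta+\cos\vartheta-2e .
\]
All their zeros are simple, so $m=2$. The last function vanishes at $\cos\vartheta=(\sqrt{1+24e^2}-1)/(6e)\approx0.634$, where the other three do not. With $\sin\vartheta>0$, this is the point
\[
p^*\approx(0.757,\ 0.923,\ -0.576,\ 1.069).
\]
Its coordinates are regular. The $v_2$-axis is not tangent to $\Lambda$, since $\dot x\ne0$, and $\dot v_2\ne0$ at $p^*$. All our hypotheses thus hold, with $v_2$ as the first coordinate.

Consequently, for small $h+u/h$, every run with unit gain has $D\asymp h+(u/h)^{3/2}$. The smallest attainable value of $\sup_kV(x_k)$ in this range has order $u^{6/5}$. For $u=2^{-52}$, and ignoring constants, the turning point is $u^{3/5}\approx4\times10^{-10}$, compared with $u^{1/2}\approx1.5\times10^{-8}$ in the worst-case model.

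\subsection{Polynomial Systems of Every Type}
Given $m\ge2$, let $\xi$ be the trigonometric polynomial with $\xi(\pi/4)=3$ whose derivative is $\sin^m(t-\pi/4)$ minus its mean. Write $\xi(t)=P(\cos t,\sin t)$ for a polynomial $P(x_2,x_3)$, and put
\[
f=(x_2\partial_3P-x_3\partial_2P,\ -x_3,\ x_2),\qquad
V=\tfrac12(x_1-P)^2+\tfrac12(x_2^2+x_3^2-1)^2 .
\]
Assumption~\ref{as:V} holds with any $\nu<\frac12$, and $\Lambda$ is the orbit $(\xi(t),\cos t,\sin t)$. Since $\ddot\xi=m\sin^{m-1}(t-\pi/4)\cos(t-\pi/4)$, the type is $m$. Condition (B2) holds at $p^*=(3,2^{-1/2},2^{-1/2})$. Hence every exponent $\frac35,\frac47,\frac59,\dots$ in Corollary~\ref{cor:floor} occurs.

\subsection{The Harmonic Oscillator at the Scaled Gain}
Theorem~\ref{thm:drift} does not reach the gains $\alpha\asymp1/h$ recommended in~\cite{BC}. For $h^2\le u$, those gains give $D\le Cu$ by Lemma~\ref{lem:worst}. The trajectory error can nevertheless be much larger.

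\begin{proposition}\label{prop:osc}
Let $f=(x_2-3,\ 3-x_1)$, $V=\frac12\bigl((x_1-3)^2+(x_2-3)^2-1\bigr)^2$ and $x_I=(3,4)$. Consider a run with gains as in Lemma~\ref{lem:worst}, and suppose also that $|\eta_{k,1}|\le Khu(1+\alpha|x_{k,1}-3|)$. If $\omega$ and $h/\omega$ are sufficiently small, then
\[
\max_{kh\le1}|x_k-\gamma_{x_I}(kh)|\ge c\,\omega^{3/2}.
\]
\end{proposition}

The extra condition reflects the factor $x_1-3$ in $\partial_1V$. It holds in particular for $\eta_k=0$.

\begin{proof}
Here $\gamma_{x_I}(t)=(3+\sin t,\ 3+\cos t)$ and $m_1(x_I)=m=2$. Lemma~\ref{lem:worst} gives $h\alpha\,d(x_k)\le Cu$. By Gronwall's inequality, $|x_k-\gamma_{x_I}(kh)|\le C\omega\tau$ for $kh\le2\tau$, and so $|x_{k,1}-3|\le C\tau$. Since $|\partial_1V(x)|\le C|x_1-3|\,d(x)$ near $\Lambda$, the first coordinate of the increment is $h\cos(kh)+O(\tau u)$. Lemma~\ref{lem:coherent} completes the proof.
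\end{proof}

\section{Conclusion}
For analytic systems satisfying Assumptions~\ref{as:V} and~\ref{as:type}, and for small $h$ and $u/h$, the quantity $\cE$ in~\eqref{eq:law} gives the order of the worst deviation of the Euler feedback integrator at stable constant gains $\alpha\ge1$. Varying the gain below the same bound cannot improve this order. This determines how much of Theorem~\ref{thm:BC} survives rounding to nearest. At unit gain the best accuracy has order $u^{(m+1)/(2m+1)}$. At the scaled gain the deviation has order $h^2+u$, which agrees with the absence of an upturn reported in~\cite{BC}.

A small deviation does not show that round-off has been removed. Under the hypotheses of Theorem~\ref{thm:drift}, the gain begins to enlarge the trajectory error at the same threshold, $\alpha\asymp(h/u)^{1/2}$, at which it begins to reduce the deviation.

We have not proved an upper bound matching~\eqref{eq:drift} for large gains, and above a small multiple of $h/u$ we have treated the trajectory error only in one example. Sharp accuracy limits for higher-order methods are also not addressed here.

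\end{document}
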